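# The Time Exponent of Dynamic Social Choice Is Θ(t·m!)

Claude

*Autonomous unpublished manuscript*

## Abstract

Parkes and Procaccia model voting under evolving preferences as a Markov decision process. With $n$ agents, $m$ alternatives, $t$ agent types and an anonymous reward, their algorithm finds an optimal policy in time $n^{O(t\cdot m!)}$. We prove that this exponent is optimal up to a constant factor for deterministic algorithms, when the discount factor is part of the input. No complexity assumption is used. The bound holds for all fixed $m\ge2$ and $t$ such that $t\cdot m!$ exceeds an absolute constant. It applies to finding a single optimal decision, even if the reward sees only one pairwise vote count. When $m$ exceeds an absolute constant, it also applies, for every $t\geq 1$, to approximating within a factor $n^{\Omega(t\cdot m!)}$ the best Condorcet-consistent policy for promoting a favorite alternative.

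## 1 Introduction

An organization that makes one collective decision after another must expect its decisions to change its members' minds. It can plan for this effect if it has a model of how they react. The difficulty is scale: $n$ members who rank $m$ alternatives can be in $(m!)^n$ different preference profiles.

**Planning by counting.** Parkes and Procaccia [15] formalize this problem as a *social choice MDP*, a Markov decision process whose states are profiles and whose policies are voting rules. They assume that the agents fall into $t$ types, where agents of one type follow the same stochastic law. For anonymous rewards it then suffices to count the agents of each type who hold each ranking. This gives running time $n^{O(t\cdot m!)}$, also under axioms such as Pareto optimality and Condorcet-consistency.

The running time is polynomial for fixed $m$ and $t$, but its degree is large, and Parkes and Procaccia raise the question of dropping these assumptions. There is reason to hope for much better. The agents move independently, an anonymous reward cannot see their types, and the Condorcet winner depends on only $\binom m2$ margins. This leads to our question:

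> *Must the exponent grow with the number of type–ranking pairs, even when the reward and the axioms depend on only a few vote totals?*

**Our results and techniques.** It must. We prove two unconditional lower bounds of $n^{\Omega(t\cdot m!)}$ for deterministic algorithms. In both, the discount factor is part of the input and approaches 1. Both concern a single decision or a single value, so the size of a policy plays no role.

Section 4 treats one of the examples in [15]: a designer wants a favorite alternative to be selected, but must elect the Condorcet winner whenever there is one. Theorem 4.4 gives the lower bound for every $t\ge1$ and every $m$ above an absolute constant, even for approximation within a factor $n^{\Omega(t\cdot m!)}$. In the proof, groups of agents form the digits of a counter. There may be far more digits than alternatives, so actions cannot address them individually. Instead, the groups react at different speeds, which makes the carries happen correctly.

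Section 5 removes the assumption that $m$ is large. Theorem 5.6 gives the lower bound for exact optimization for every $m\geq 2$, provided $t\cdot m!$ exceeds an absolute constant. The reward depends only on the action and on the number of agents who prefer $x$ to $y$, and the numbers in the instance have $O(n)$ bits. The main idea is that the *fluctuation* of this one count over one step can test a whole system of linear equations in the hidden counts. The bound persists under ontoness and nondictatorship, the two nonlocal axioms treated in [15].

**Related work.** Boutilier and Procaccia [4] use social choice MDPs to rationalize distance-based rules, and Kulkarni and Neth [10] axiomatize their rewards. We know of no earlier lower bound on the exponent in this model.

Succinct planning problems can be EXP-complete [11, 14], but those constructions do not have a fixed number of types of independent, fixed-size agents. The closest model is population control, introduced by Bertrand et al. [3], where one action is applied to many copies of an automaton. Mascle, Shirmohammadi and Totzke [12] prove its stochastic version EXP-hard by storing binary counters in the population; see also [6]. There the local states and actions grow with the input, and the question concerns all population sizes at once. Our local state spaces and action sets are fixed.

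Several ingredients are borrowed. Deriving fixed-polynomial lower bounds from the time hierarchy follows the work of Adachi, Iwata and Kasai on pebble games [1]. Stochastic simulations of counters directed by a leader appear in population protocols [2] and chemical reaction networks [17]. We tolerate simulation errors by using the interactive proofs of Goldwasser, Kalai and Rothblum [7]. We set majority margins by McGarvey's method [13], and merge linear equations as in Karp's knapsack reduction [9].

## 2 Preliminaries

### 2.1 Markov decision processes

An MDP has finite sets of states and actions, transition probabilities, rewards $R(s,a)$, and a discount factor $\gamma\in[0,1)$. A *policy* $\pi$ maps states to actions, and $V_\pi(s)$ is its expected discounted reward from $s$. The optimal value satisfies
$$V^*(s)=\max_a\big(R(s,a)+\gamma\,\mathbb E[V^*(s')\mid s,a]\big).$$
One policy attains $V^*$ at all states, and history-dependent strategies do no better [16]. The same is true if each state has its own nonempty set of allowed actions.

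### 2.2 Social choice

A *profile* assigns to each of $n$ agents a strict ranking of $m$ alternatives. The *margin* of $a$ over $b$ is the number of agents who prefer $a$ to $b$ minus the number who prefer $b$ to $a$. A *Condorcet winner* has a positive margin over every other alternative.

A map from profiles to alternatives is *Condorcet-consistent* if it selects the Condorcet winner whenever one exists. It is *Pareto optimal* if it never selects $b$ when all agents prefer some $a$ to $b$. This implies that it is *unanimous* (it selects an alternative that everyone ranks first) and *onto*. It is *nondictatorial* if no agent always gets her first choice.

We use McGarvey's construction [13]. For any ordering $\sigma$ of the remaining alternatives, the two rankings $a\succ b\succ\sigma$ and $\sigma^{\rm rev}\succ a\succ b$ add 2 to the margin of $a$ over $b$ and affect no other pair. Hence any prescribed even margins of absolute value at most $K$ are realized by $O(m^2K)$ agents holding at most $m^2$ distinct rankings.

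### 2.3 Counter programs

Algorithms are deterministic multitape Turing machines. A polynomially equivalent model would change only the constants in our theorems. By the time hierarchy theorem [8], we can fix a language
$$L\in \mathrm{DTIME}(4^\ell)\setminus\mathrm{DTIME}(2^\ell),$$
where $\ell$ is the length of the binary input word $w$.

A *counter program* has a finite set $Q$ of control states and $r$ counters holding nonnegative integers. Two control states, *accept* and *reject*, are terminal. Every other control state carries one of these instructions:

- increment or decrement a specified counter, and move to a successor;
- test a specified counter for zero, and move to one of two successors accordingly;
- move to one of two successors by a fair coin;
- move to one of two successors, called branches 0 and 1, by *choice*.

A strategy makes the choices with full knowledge of the past.

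**Theorem 2.1** (Goldwasser, Kalai and Rothblum [7]). *Every language in P has a public-coin interactive proof with perfect completeness and soundness error $1/2$, whose verifier runs in polynomial time and logarithmic space.*

As usual for space-bounded verifiers, past messages and coins are available to the verifier only if it stores them.

**Lemma 2.2.** *There are a counter program with $r$ even and a positive integer $\alpha$ with the following properties. Let $|w|=\ell\ge10$ and $M=2^{\alpha\ell}$. Start the program with the binary number $1w$ in its first counter and zero in the others. Then $M\geq |Q|$, and:*

1. *Every run halts within $M/100$ steps, keeps all counters below $M$, and never decrements zero.*
2. *The initial control state is a choice state to which no instruction leads.*
3. *The maximum acceptance probability $p_b$ after initial branch $b$ satisfies $p_1=2^{-\ell}$. Moreover, $p_0=1$ if $w\in L$, and $p_0\le4^{-\ell}$ otherwise.*

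*Proof.* Padding words of length $\ell$ to length $4^\ell$ turns $L$ into a language in P. On branch 0, run its verifier from Theorem 2.1 $2\ell$ times, and accept if all runs accept. The prover's bits are supplied by choices. The padding need not be written down, since the input head's position can be stored in binary. On branch 1, accept if $\ell$ coins all show heads.

This procedure uses space $O(\ell)$ and time $2^{O(\ell)}$. Represent each tape by two stacks and each stack by an integer. Pushing and popping amount to multiplication and division by constants, which take $2^{O(\ell)}$ counter steps using scratch counters [5]. Add an unused counter if $r$ is odd, and take $\alpha$ large enough. ∎

We fix this program. Thus $Q$, $r$ and $\alpha$ do not depend on $m$, $t$ or $w$.

## 3 The Model

**Definition 3.1** ([15]). In a *social choice MDP*, states are profiles and actions are alternatives. Given the action, the agents update their rankings independently. The law of an agent's next ranking depends only on her current ranking, the action, and her *type*.

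An instance lists the transition tables of at most $t$ types, the type of each agent, an initial profile $\hat s$, the discount factor, and the reward. All numbers are rationals written in binary. We use only *tally rewards*, which depend on the action and on the number of agents who prefer $x$ to $y$, for two fixed alternatives $x,y$. Such a reward is anonymous and is given by $m(n+1)$ numbers. A special case is the *favorite-alternative reward*, which is 1 if a fixed alternative $a^*$ is selected and 0 otherwise.

Given a set of axioms, an *optimal policy* maximizes $V_\pi(\hat s)$ among the policies that satisfy them. Its *first action* is $\pi(\hat s)$.

Parkes and Procaccia [15, Lemma 4.3 and Theorem 4.10] reduce the problem to an MDP with at most $(n+1)^{t\cdot m!}$ states. This applies with no axioms, or with any of unanimity, Pareto optimality and Condorcet-consistency. The running time is $n^{O(t\cdot m!)}$ times a polynomial in the bit length of the numbers. For ontoness and nondictatorship, their exponents are $O(t)$ for each fixed $m$.

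We describe our instances through *groups*. The agents in a group share a set of *local states* and an action-dependent Markov chain on that set. Several groups can be packed into one type by assigning distinct rankings to all their local states. The type's chain is then the disjoint union of their chains, with unused rankings absorbing. A *stubborn* agent is one whose ranking never changes.

Both constructions use a parameter $k$, which will be $\Omega(t\cdot m!)$, and the group size
$$N=\lceil(2M)^{1/k}\rceil .$$
An integer is stored in $k$ *digit groups*, numbered $0,\dots,k-1$, of $N$ agents each. Every agent holds a bit, and the number of ones in group $h$ is digit $h$ in base $N+1$. All integers from 0 to $2M$ can be stored.

**Lemma 3.2.** *Fix $m,t,k$ and a constant $C\le k/(3\alpha)$. Suppose that every sufficiently long $w$ can be mapped in time $O(n^C)$ to an instance with $n=O(N)$ agents. Suppose also that any valid answer on this instance reveals whether $w\in L$, by inspection of an action or by comparison of a value with a threshold computed by the map. Then no algorithm finds valid answers on these instances in time $O(n^{k/(3\alpha)})$.*

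*Proof.* We have $n=O(2^{\alpha\ell/k})$, so the map and the algorithm would both take time $O(2^{\ell/3})$. Interpreting the answer takes time at most quadratic in this. Hence $L\in\mathrm{DTIME}(2^\ell)$, a contradiction. ∎

## 4 Condorcet-Consistency and a Favorite Alternative

Condorcet-consistency forces the action whenever there is a Condorcet winner. We arrange for the forced actions to execute the counter program, so that the designer is free only at its choice states.

### 4.1 Counting at different speeds

The *core* alternatives are divided into *blocks*: a pair $\{q^+,q^-\}$ for each $q\in Q$, and one triple $\{f_0,f_1,f_2\}$. Their number is $\mu=2|Q|+3$. The favorite alternative is $a^*=\textit{accept}^-$.

One agent, the *leader*, has local state set $Q$. Each counter is stored in $k$ digit groups, giving $n_1=rkN$ *digit agents*. A digit agent has four local states: she holds a bit, and she is marked or unmarked. The initial profile represents the initial configuration of the program, with nobody marked. Set
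$$\eta=4^{-\ell},\qquad \varepsilon=\frac{\eta}{Mn_1^2},\qquad 1-\gamma=\frac{\eta\,\varepsilon^{2k}}{M}.$$

The transitions are as follows. Anything not mentioned stays unchanged.

- Let $q$ increment a counter. Under $q^-$, each unmarked agent of that counter who is in digit $h$ and has bit $b$ becomes marked with probability $\varepsilon^{2h+1+b}$. Under $q^+$, the marked agents of that counter flip their bits and become unmarked, and a leader in state $q$ moves to the successor.
- Decrements are the same, with marking probability $\varepsilon^{2h+2-b}$.
- A leader in a test state $q$ moves to the zero successor under $q^-$ and to the nonzero successor under $q^+$.
- A leader in a coin state $q$ moves to a uniformly random successor under $q^-$.
- A leader in a choice state follows branch $b\in\{0,1\}$ under $f_b$, and moves to *reject* under any other action.

A digit agent *signals* $q$ if the instruction of $q$ refers to her counter and one of the following holds: it is an increment and she is marked with bit 0; it is a decrement and she is marked with bit 1; or it is a test and she has bit 1.

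We now specify how each local state orders the core. Blocks are always contiguous in this order. Digit agents use one fixed order of the blocks, and put $q^+$ above $q^-$ exactly when they signal $q$. The leader puts the minus alternative first within every pair. Her top block is the triple if her state $q$ is a choice state, and $\{q^+,q^-\}$ otherwise. The positions of the noncore alternatives are left free for now.

Finally, add stubborn agents who contribute the following even margins:

- between alternatives in different blocks, the negative of the digit agents' contribution;
- $n_1$ for $q^+$ over $q^-$;
- $n_1+2$ for $f_0$ over $f_1$, for $f_1$ over $f_2$, and for $f_2$ over $f_0$;
- $n_1+2$ for every core alternative over every noncore alternative.

**Lemma 4.1.** *Let the leader be in state $q$. If $q$ is a choice state, there is no Condorcet winner. Otherwise the Condorcet winner is $q^+$ if some agent signals $q$, and $q^-$ if none does.*

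*Proof.* Only $n_1+1$ agents are not stubborn. So the triple is a majority cycle, and core alternatives beat noncore ones. The leader decides all comparisons between blocks, so every member of her top block beats everything outside it. If $\nu$ agents signal $q$, the margin of $q^+$ over $q^-$ is $(2\nu-n_1)+n_1-1=2\nu-1$. ∎

Thus a Condorcet-consistent policy executes tests and coins exactly. During an increment it must select $q^-$ until a signal appears, and then $q^+$. The different speeds ensure that the right agents are marked at that moment.

**Lemma 4.2.** *Suppose that nobody is marked when an increment of a counter below $M$, or a decrement of a positive counter, begins. The instruction takes at most $\varepsilon^{-2k}$ steps in expectation and leaves nobody marked. Its result is wrong with probability at most $n_1^2\varepsilon$.*

*Proof.* By symmetry, consider an increment. Let $h$ be the lowest digit containing a zero bit. Call the agents with bit 0 in this digit *candidates*. Their marking probability is $p=\varepsilon^{2h+1}$, so the expected duration is at most $1/p+1\le\varepsilon^{-2k}$.

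Let $T_i$ be the time at which agent $i$ of this counter would be marked if $q^-$ were selected forever. These times are independent and geometric. For independent geometric variables $T,T'$ with parameters $u,u'$,
$$\Pr[T\le T']=\frac{u}{u+u'-uu'}\le \frac u{u'},$$
and $\Pr[T=T']\le u$.

For a candidate $i$ and another agent $j$ of the counter, define a bad event as follows.

- If $j$ is in a lower digit, her parameter is at least $p/\varepsilon$, and the bad event is $T_i\le T_j$.
- If $j$ is a candidate, the bad event is $T_i=T_j$.
- Otherwise her parameter is at most $p\varepsilon$, and the bad event is $T_j\le T_i$.

There are at most $n_1^2$ bad events, each of probability at most $\varepsilon$. If none occurs, the agents marked at the first signal are exactly one candidate and all agents in lower digits. Flipping them adds one to the counter. ∎

### 4.2 The lower bound

**Lemma 4.3.** *For $b\in\{0,1\}$, let $u_b$ be the maximum of $(1-\gamma)V_\pi(\hat s)$ over Condorcet-consistent policies with first action $f_b$. Then $|u_b-p_b|\le2\eta$. A Condorcet-consistent policy with any other first action has $(1-\gamma)V_\pi(\hat s)\le\eta$.*

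*Proof.* By Lemmata 2.2 and 4.2, some instruction gives a wrong result with probability at most $Mn_1^2\varepsilon=\eta$. Until then, a policy acts as a randomized strategy for the program that may also reject early. The leader therefore reaches *accept* with probability at most $p_b+\eta$.

Outside *accept*, reward can be collected only by selecting $a^*$ at a choice state. This sends the leader to *reject* forever. Hence $u_b\le p_b+\eta+(1-\gamma)\le p_b+2\eta$, and the last claim follows too.

For the other direction, follow an optimal strategy of the program. Let $T$ be the time at which the program halts or first completes a wrong instruction. Then $\mathbb E T\le M\varepsilon^{-2k}$. Once the leader accepts, $a^*$ is selected forever. Since $\gamma^T\ge1-(1-\gamma)T$, the normalized value is at least
$$p_b-\eta-(1-\gamma)\mathbb ET\ge p_b-2\eta .$$
The profile $\hat s$ is never revisited, so some Condorcet-consistent policy with first action $f_b$ does at least as well. ∎

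It remains to fit as many digits as possible into the available types.

**Theorem 4.4.** *There are absolute constants $c>0$ and $m_0$ such that the following holds for all fixed $m\ge m_0$ and $t\ge1$. Consider Condorcet-consistent policies under the favorite-alternative reward, with the discount factor given in the input. No deterministic algorithm running in time $O(n^{c\,t\,m!})$ can do either of the following:*

1. *approximate the optimal value within a factor $n^{c\,t\,m!}$;*
2. *output the first action of a policy whose value is within this factor of optimal.*

*This holds even when all numbers in the instance have $O(\log n)$ bits, with a constant depending on $m$ and $t$.*

*Proof.* Each ordering of the core extends to $m!/\mu!$ rankings. The stubborn agents and the leader need at most $m^2+|Q|$ rankings, which is at most $m!/(2\mu!)$ for large $m$. Each digit group needs four more rankings with prescribed core orderings. Choosing them greedily, we can place $\lfloor m!/(8\mu!)\rfloor$ digit groups in each type. We may therefore take
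$$k=t\left\lfloor\frac{m!}{8r\,\mu!}\right\rfloor=\Omega(t\cdot m!).$$

For fixed $m$ and $t$ we have $n=\Theta(N)$, and all numbers have $O(\ell)=O(\log n)$ bits. The instance is built in time $O(n^C)$ for an absolute constant $C$. Choose $m_0$ so that $k\ge3\alpha C$, and $c$ so that $c\,t\,m!\le k/(3\alpha)$. The approximation factor is then $O(2^{\ell/3})$.

Now apply Lemma 4.3. If $w\in L$, then $u_0\ge1/2$, and every other first action gives normalized value at most $2\cdot2^{-\ell}$. If $w\notin L$, then $2^{-\ell}/2\le u_1\le2\cdot2^{-\ell}$, and every other first action gives at most $3\cdot4^{-\ell}$. For large $\ell$, either kind of answer therefore reveals whether $w\in L$. Lemma 3.2 completes the proof. ∎

## 5 Any Number of Alternatives

With two alternatives, an agent holds just one bit. There is no room for marks or a leader, and there are too few actions to name instructions.

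Instead we use two registers. Action $x$ scrambles one and almost preserves the other, and action $y$ does the reverse. The designer waits until the scrambled register happens to hold a legal continuation of the preserved one, and then switches. We reward legal switches and penalize illegal ones. The obstacle is that the reward can read neither register.

Until Section 5.4 the only actions are $x$ and $y$, and $\bar a$ denotes the action other than $a$. The local states are 0 and 1, and the tally is the number of ones.

### 5.1 Linear games

A *linear game* is a system of integer linear equations in a vector $(\kappa,\omega,\kappa',\zeta)$ of $d$ variables. Here $\kappa$ and $\kappa'$ are vectors of equal length, called *positions*, $\omega$ is a scalar, and $\zeta$ is auxiliary. A *move* is a solution in nonnegative integers.

At position $\kappa$ a fair coin $\omega\in\{0,1\}$ is tossed. The player selects a move with this $\kappa$ and $\omega$, scores one point, and continues from $\kappa'$. If there is no such move, the game ends. When plays have bounded length, the optimal expected scores satisfy
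$$\operatorname{val}(\kappa)=\tfrac12\big(\operatorname{val}(\kappa,0)+\operatorname{val}(\kappa,1)\big),\qquad \operatorname{val}(\kappa,\omega)=\max_{\text{moves }(\kappa,\omega,\kappa',\zeta)}\big(1+\operatorname{val}(\kappa')\big),$$
where an empty maximum is 0.

**Lemma 5.1.** *From $w$ one can compute in polynomial time a linear game and a position $\kappa_0$ such that:*

1. *The numbers of variables and equations are absolute constants, and all coefficients have absolute value at most $M$.*
2. *All entries of $\kappa_0$ and of all moves lie in $[0,2M]$, and every play from every position has at most $M$ moves.*
3. *If $w\in L$, the player can guarantee $M$ moves from $\kappa_0$. Otherwise $\operatorname{val}(\kappa_0)\le M/50$.*

*Proof.* Number the control states. A position is $(q,v_1,\dots,v_r,\theta)$, consisting of a control state, counter values and a timer.

List the possible steps of the program as *rules*. A rule $\rho$ has a source $q_\rho$, a target $q'_\rho$, a coin value $\omega_\rho$, counter changes $\Delta_{\rho j}$, and permitted counter ranges $[\mathrm{lo}_{\rho j},\mathrm{hi}_{\rho j}]$. The range is $[0,0]$ or $[1,M]$ for a tested counter, and $[0,M]$ otherwise. Steps that toss no coin are listed with both coin values. Give *accept* a self-loop and *reject* no rules.

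With one variable $z_\rho$ per rule, impose
$$\sum_\rho z_\rho=1,\qquad (q,q',\omega)=\sum_\rho z_\rho(q_\rho,q'_\rho,\omega_\rho),\qquad \theta=\theta'+1\le M,$$
$$v'_j=v_j+\sum_\rho z_\rho\Delta_{\rho j},\qquad \sum_\rho z_\rho\,\mathrm{lo}_{\rho j}\le v_j\le\sum_\rho z_\rho\,\mathrm{hi}_{\rho j}.$$
Turn the inequalities into equations using slack variables. A move then applies exactly one rule and lowers the timer, which gives parts 1 and 2.

Let $\kappa_0$ be the initial configuration with $\theta=M$. If $w\in L$, the player can surely reach *accept* and stay there until the timer expires. Otherwise she reaches it with probability at most $2^{-\ell}$, so her expected score is at most $M/100+2^{-\ell}M\le M/50$. ∎

### 5.2 Testing equations through the tally

For each $a\in\{x,y\}$, *register $a$* consists of a *body* and two single agents, *racers* 0 and 1. The body has $dk$ digit groups, which store a vector $(\kappa,\omega,\kappa',\zeta)$, and a filler group of $dkN$ agents. The *position of the register* is the component $\kappa'$. The racers will supply the coin: its outcome is the racer who first turns to 1.

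A body is *balanced* if it has exactly $dkN$ ones. Thanks to the filler, every vector with entries in $[0,2M]$ is stored by some balanced body. The registers together have $n_0=4dkN+4$ *working agents*. The *excess* $X$ of a state is the number of working agents with bit 1, minus $2dkN+1$.

A state is *$a$-ready* if:

1. both bodies are balanced;
2. both racers of register $a$ are 0, and exactly one racer of register $\bar a$, say racer $\omega$, is 1;
3. register $a$ stores a move that has coin value $\omega$ and starts from the position of register $\bar a$.

Every $a$-ready state has $X=0$.

**Lemma 5.2.** *One can compute integers $e_i^a\ge0$, constant on each group, and an integer $E^a$, all of magnitude $2^{O(n_0)}$, with the following property. A state with $X=0$ is $a$-ready if and only if $\sum_{i\in Z}e_i^a=E^a$, where $Z$ is its set of working agents with bit 0.*

*Proof.* Readiness is a constant number of equations $\varphi_j=0$ that are affine in the bits; the coin value is the bit of racer 1 of register $\bar a$. Their integer coefficients are constant on groups. They have magnitude $2^{O(n_0)}$, because $2M<(N+1)^k\le2^{n_0}$.

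Take an integer $B=2^{O(n_0)}$ exceeding every possible $|\varphi_j|$. The equations hold exactly when $\sum_jB^j\varphi_j=0$. Rewrite this as an equation for a weighted sum over $Z$. Since $X=0$ fixes $|Z|$, we may add a common constant to all weights to make them nonnegative. ∎

Let $\Lambda$ be the least power of two that is at least $4^{n_0}$, $1000M$, and every $e_i^a$ and $|E^a|$. Then $\log\Lambda=O(n_0)$. Set
$$G=\Lambda^5,\qquad F=\Lambda^{10},\qquad\delta=\Lambda^{-35},\qquad\gamma=1-\Lambda^{-32},$$
and
$$\lambda_i^a=e_i^{\bar a}+\begin{cases}F&\text{if $i$ is in register $a$},\\ G&\text{if $i$ is a racer of register $\bar a$},\\ 0&\text{if $i$ is in the body of register $\bar a$}.\end{cases}$$

Under action $a$, working agent $i$ flips from 0 to 1 with probability $\delta\lambda_i^a$, and from 1 to 0 with probability $\delta(\lambda_i^a)^2/F$. Each of these is at most $4\delta F$. In every state, the flip probabilities therefore sum to at most $\sigma=\Lambda^{-24}$.

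The probability of two upward flips is nearly proportional to the square of a linear form, except that the diagonal terms are missing. The downward probabilities are chosen to supply these terms. Accordingly, put
$$C^a=E^a+(dkN+1)F+2G,\qquad S^a=\sum_i(\lambda_i^{\bar a})^2,$$
$$g_a(X)=1-3M\left((C^a)^2+S^a+\frac{2}{\delta^2}\mathbf 1_{X=2}-\frac{2C^a}{\delta}\mathbf 1_{X=1}-\frac F\delta\mathbf 1_{X=-1}\right).\tag{1}$$

**Lemma 5.3.** *Suppose that $\bar a$ is selected in a state with $X=0$, and let $X'$ be the next excess. If the state is $a$-ready, then $|\mathbb E g_a(X')-1|\le1/\Lambda$. Otherwise $\mathbb Eg_a(X')\le-2M$.*

*Proof.* Let $U=\sum_{i\in Z}\lambda_i^{\bar a}$ and $U_2=\sum_{i\in Z}(\lambda_i^{\bar a})^2$.

We first show that the state is $a$-ready if and only if $U=C^a$. In an $a$-ready state, register $\bar a$ has $dkN+1$ zeros and register $a$ has two zero racers, so $U=C^a$. Conversely, $U=C^a$ implies that $G$ divides $\sum_{i\in Z}e_i^a-E^a$. This difference has absolute value at most $(n_0+1)\Lambda<G$, so it vanishes and Lemma 5.2 applies.

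Next,
$$\Pr[X'=1]=\delta U\pm\sigma^2,\qquad \Pr[X'=-1]=\frac{\delta(S^a-U_2)}F\pm\sigma^2,$$
$$\Pr[X'=2]=\frac{\delta^2(U^2-U_2)}2\pm\frac{\sigma^3}2,$$
where $\pm$ indicates a bound on the error. Indeed, each main term is the union bound over the one or two flips that the event requires. Demanding that nobody else flips gives a lower bound of $1-\sigma$ times the main term. The three main terms are at most $\sigma$, $\sigma$ and $\sigma^2/2$.

The expectation of the large parenthesis in (1) is therefore
$$(C^a)^2+S^a+(U^2-U_2)-2C^aU-(S^a-U_2)=(U-C^a)^2,$$
up to an error of at most
$$\frac{\sigma^3}{\delta^2}+\frac{(2|C^a|+F)\sigma^2}{\delta}\le4\Lambda^{-2}.$$
Here we used $|C^a|\le\Lambda^{11}$. Thus $\mathbb Eg_a(X')=1-3M(U-C^a)^2\pm1/\Lambda$. The lemma follows because $U-C^a$ is an integer. ∎

### 5.3 Playing the game

The reward must know when to apply the test. For this we add four *clock groups*, of sizes $2^j(n_0+1)$ for $j=0,1,2,3$. Each starts unanimous and moves deterministically, so it holds a single bit.

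- The first bit is toggled by $x$ and preserved by $y$.
- The second is toggled by $y$ and preserved by $x$.
- The third records the last action.
- The fourth, called *fresh*, is set to 0 by $x$ and preserved by $y$.

Dividing the tally by $n_0+1$ recovers the four bits from the quotient and $X$ from the remainder.

When fresh is 0, the first three bits define eight phases:

| | Wait$_a$ | Decide$_a$ | Score$_a$ | Turn$_a$ |
|---|---|---|---|---|
| $a=x$ | $(0,0,x)$ | $(1,0,x)$ | $(1,1,y)$ | $(0,1,x)$ |
| $a=y$ | $(0,0,y)$ | $(0,1,y)$ | $(1,1,x)$ | $(1,0,y)$ |

We allow the following actions. The last column follows from the clock's dynamics.

| Phase | Allowed action | Reward | Next phase |
|---|---|---|---|
| Wait$_a$ | $a$ | 0 | Decide$_a$ |
| Decide$_a$ | $a$ | 0 | Wait$_a$ |
| Decide$_a$ | $\bar a$, only if $X=0$ | 0 | Score$_a$ |
| Score$_a$ | $a$ | $g_a(X)$ | Turn$_a$ |
| Turn$_a$ | $\bar a$ | 0 | Wait$_{\bar a}$ |

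The first two rows are *waiting steps*, and the last three form a *switch*.

When fresh is 1, action $y$ is allowed with reward $(1-\gamma)M/4$. Action $x$ is allowed, with reward 0, only if the recorded last action is $x$.

Let $R_0>0$ bound the absolute values of these rewards. Give every action that is not allowed the reward $-3R_0/(1-\gamma)$. Such an action has value at most $-2R_0/(1-\gamma)$, whereas allowed actions guarantee $-R_0/(1-\gamma)$. So it is never optimal. We have now defined an unconstrained MDP with a tally reward.

Let $s_0$ be a state in phase Wait$_x$ in which register $y$ has a balanced body, position $\kappa_0$, and both racers 0. We first show that the designer gains little by cheating or by waiting for the preserved register to change.

**Lemma 5.4.** $V^*(s_0)\le2\operatorname{val}(\kappa_0)+1$.

*Proof.* Consider all states $s$ in a phase Wait$_a$ or Decide$_a$, with arbitrary working bits. Let $\kappa$ be the position of register $\bar a$. According to the racers of that register, define
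$$W(s)=\begin{cases}\operatorname{val}(\kappa)&\text{if both are 0},\\ \operatorname{val}(\kappa,\omega)&\text{if only racer $\omega$ is 1},\\0&\text{if both are 1}.\end{cases}$$
Then $0\le W\le M$.

Compare a waiting step with an ideal step, in which each zero racer of register $\bar a$ independently turns to 1 with probability $\delta G$ and nothing else in that register changes. An ideal step does not increase $W$ in expectation: from two zero racers the expectation is $(1-(\delta G)^2)\operatorname{val}(\kappa)$, and otherwise $W$ cannot rise.

For each agent of register $\bar a$, the real and ideal flip probabilities differ by at most $\delta\Lambda$. In particular, a racer turns to 0 with probability at most $\delta(2G)^2/F=4\delta$. So the two steps can be coupled to agree except with probability $\beta=\delta\Lambda^2=\Lambda^{-33}$. A waiting step therefore satisfies
$$\mathbb EW(s')\le W(s)+\beta M.\tag{2}$$

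Let $D$ be the maximum of $V^*-2W$ over the states considered, attained at $s$. We show that $D\le1$, and may assume $D>0$. There are three cases for an optimal action at $s$.

*It is a waiting step.* By (2), $V^*(s)\le\gamma(2W(s)+2\beta M+D)$. Hence $D\le2\beta M/(1-\gamma)=2M/\Lambda\le1$.

*It starts a switch, and $s$ is not $a$-ready.* By Lemma 5.3,
$$V^*(s)\le-2\gamma M+\gamma^3(2M+D)\le\gamma^3D.$$
Then $D\le\gamma^3D$, a contradiction.

*It starts a switch, and $s$ is $a$-ready.* Let $\kappa'$ be the position of register $a$, so that $W(s)\ge1+\operatorname{val}(\kappa')$. With probability at least $1-3\sigma$, no working agent flips during the switch, and then $W=\operatorname{val}(\kappa')$ at its end. Thus
$$V^*(s)\le1+1/\Lambda+2\operatorname{val}(\kappa')+6\sigma M+\gamma^3D\le2W(s)+\gamma^3D,$$
which again gives the contradiction $D\le\gamma^3D$. ∎

**Lemma 5.5.** *If $w\in L$, then $V^*(s_0)\ge M/2$.*

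*Proof.* We describe a history-dependent strategy with $M$ rounds. A round starts in phase Wait$_a$, with register $\bar a$ balanced, holding the current game position, and having both racers 0.

1. Take waiting steps until some racer $\omega$ of register $\bar a$ is 1 and the phase is Decide$_a$.
2. Find the move for coin $\omega$ prescribed by a game strategy that guarantees $M$ moves. Fix target bits for register $a$ that store this move, with a balanced body and both racers 0.
3. Take waiting steps, inspecting register $a$ after every $\tau=\Lambda^{26}$ of them, until it equals the target. Then switch. The phase is Decide$_a$ because $\tau$ is even.

A *mishap* is any of the following:

- (i) during a waiting step, a body agent of register $\bar a$ flips, or one of its racers turns to 0;
- (ii) after a waiting step, both racers of register $\bar a$ are 1;
- (iii) a working agent flips during a switch.

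After a mishap, or after $M$ rounds, the strategy takes allowed actions and starts no further switch. Every switch that it starts is therefore from a ready state.

Under action $a$, an agent of register $a$ has upward probability $u\ge\delta F$ and downward probability $v\in[u,2u]$. Each of her bits has stationary probability at least $1/3$. After $\tau$ steps, her distribution is within $(1-u-v)^\tau\le e^{-\Lambda}<1/12$ of stationarity. So, from any starting bits, an inspection succeeds with probability at least $4^{-n_0}\ge1/\Lambda$. The expected length of a round, stopped at a mishap, is thus at most
$$\frac1{\delta G}+1+\Lambda\tau+3\le2\Lambda^{30}.$$

In a given round, mishap (i) has probability at most $2\Lambda^{30}\beta=2\Lambda^{-3}$. For (ii), the racers make their first flip simultaneously with probability at most $(2\delta G)^2/(\delta G)=4\delta G$. The second flips during the remaining waiting steps with probability at most $2\delta G(1+\Lambda\tau)$. These sum to at most $3\Lambda^{-3}$. Mishap (iii) has probability at most $3\sigma\le\Lambda^{-3}$.

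Let $T$ be the time of the first mishap or of the end of round $M$, whichever is earlier. Then $\mathbb ET\le2M\Lambda^{30}$, and a mishap occurs with probability at most $6M\Lambda^{-3}$. By Lemma 5.3, every switch has expected reward at least $0.99$, conditional on the history at its start. Hence
$$V^*(s_0)\ge0.99M\,\mathbb E\big[\gamma^T\mathbf 1_{\text{no mishap}}\big]\ge0.99M\big(1-6M\Lambda^{-3}-2M\Lambda^{-2}\big)\ge M/2.\qquad∎$$

### 5.4 The lower bound

**Theorem 5.6.** *There are absolute constants $c>0$ and $K$ such that the following holds for all fixed $m\ge2$ and $t\geq 1$ with $t\cdot m!\ge K$. No deterministic algorithm running in time $O(n^{c\,t\,m!})$ computes the optimal value, or the first action of an optimal policy, in social choice MDPs with tally rewards and with the discount factor given in the input. This holds even when all numbers have $O(n)$ bits.*

*It remains true if policies must satisfy any subset of Pareto optimality, unanimity, ontoness, nondictatorship and, when $m\ge3$, Condorcet-consistency.*

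*Proof.* Let $\hat s$ be $s_0$ with fresh set to 1. Selecting $x$ at $\hat s$ has optimal value $V^*(s_0)$. After selecting $y$, only $y$ is ever allowed, so its value is exactly $M/4$. By Lemmata 5.1, 5.4 and 5.5, $V^*(s_0)\ge M/2$ if $w\in L$, and $V^*(s_0)\le M/25+1<M/4$ otherwise. So the optimal value and the optimal first action each reveal whether $w\in L$.

We now realize the groups with $m$ alternatives and $t$ types. Every action other than $x$ gets the transitions and rewards of $y$. Pair each ranking with the one obtained by exchanging $x$ and $y$. A pair within a type can hold one group, with bit 1 represented by the ranking that prefers $x$ to $y$. This gives $t\cdot m!/2$ slots. The construction has $2(dk+3)+4$ groups, and we reserve $m$ further slots. We may therefore take
$$k=\left\lfloor\frac{t\cdot m!/2-m-10}{2d}\right\rfloor,$$
which is $\Omega(t\cdot m!)$ when $K$ is large enough.

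Let $n'$ be the number of agents so far. In the reserved slots, add $n'+1$ stubborn agents for each of the $m$ cyclic shifts of a ranking $a_1\succ\dots\succ a_m$. They shift the tally by a known amount, and we shift the reward table accordingly.

Call a profile *regular* if these agents hold their initial rankings. Every reachable profile is regular. In a regular profile each alternative is ranked first by at least two agents, so none is Pareto dominated. If $m\ge3$, then $a_j$ beats $a_{j+1}$, cyclically, by a margin of at least $(m-2)(n'+1)-n'>0$. So there is no Condorcet winner.

Take an optimal unconstrained policy and redefine it on irregular profiles: select the Condorcet winner if there is one, and otherwise the first choice of agent 1. Its value at $\hat s$ is unchanged. It is Pareto optimal, hence unanimous and onto, and it is Condorcet-consistent if $m\ge3$. It is also nondictatorial: a profile in which one agent ranks $y$ first and all others rank $x$ first is irregular, and $x$ is selected there. Thus every optimal policy under the axioms is also optimal at $\hat s$ without them.

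For fixed $m$ and $t$ we have $n=\Theta(N)$, and all numbers have $O(\log\Lambda)=O(n)$ bits. The instance is built in time $O(n^C)$ for an absolute constant $C$. Choose $K$ and $c$ so that $k\geq 3\alpha C$ and $c\,t\,m!\le k/(3\alpha)$, and apply Lemma 3.2. ∎

Combining this with the upper bounds recalled in Section 3 determines the order of the exponent.

**Corollary 5.7.** *For the instances and deterministic algorithms considered in Theorem 5.6, the optimal exponent of $n$ is $\Theta(t\cdot m!)$ with no axioms, and under each of unanimity, Pareto optimality and (for $m\ge3$) Condorcet-consistency. Under ontoness or nondictatorship it is $\Theta(t)$ for each fixed $m\ge2$, as $t\to\infty$.*

## 6 Discussion

**Dropping the assumptions on alternatives and types.** Neither assumption can simply be removed. There is no polynomial-time algorithm for two alternatives and arbitrarily many types, or for one type and arbitrarily many alternatives. Theorem 4.4 also shows that methods based on approximate value functions need further assumptions if they are to be both fast and accurate in the worst case.

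**The role of patience.** For fixed $m$ and $t$, the effective horizon $1/(1-\gamma)$ is polynomial in $n$ in Section 4 and exponential in Section 5. Our results say nothing about a fixed discount factor. We also do not know whether the two-alternative bound holds with numbers of $O(\log n)$ bits.

**Constants.** We have not estimated $c$, $K$ or $m_0$. They depend on the counter program of Lemma 2.2, and the theorems describe growth rates rather than particular small values of $m$ and $t$.

**On nonlocal axioms.** For ontoness and nondictatorship, the algorithms of [15] refine the partition into types, which puts higher powers of $m!$ into the exponent. These axioms do not bind in our instances. Whether the higher powers are necessary remains open.
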